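\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf\Large Limit laws on the smallest increments of Gaussian random fields with a power-law spectral tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} Let $X$ be a Gaussian random field on $\R^d$ with stationary increments and let $K$ be a convex window. We study the lower Shepp statistic $m_S=\min_{s\in[0,S]^d}\max_{t\in K}|X(s+t)-X(s)|$. At high frequencies, the spectral measure is assumed to be the sum of a regular density of order $|\lambda|^{-d-2H}$ and a measure with a finite moment of order greater than $d+2H$. It is arbitrary on bounded sets. We prove that $m_S$, centered at a quantile of $m_1$ and rescaled, has a limit law, and that this law is Gumbel if and only if the increments of $X$ are ergodic. No Berman-type condition is needed. In particular, the Cs\"org\H{o}--R\'ev\'esz modulus of non-differentiability of fractional Brownian motion has Gumbel fluctuations for every Hurst index and in every dimension. For the smallest range in dimension one, under one more condition on the density, we also prove a Pickands-type formula whose constant is the small ball constant.

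\section{Introduction}

Limit theory for Gaussian extremes rests on one local and one global hypothesis. Let $X$ be a centered stationary Gaussian process whose covariance satisfies $r(t)=1-|t|^{\alpha}+o(|t|^{\alpha})$ at zero and $r(t)<1$ for $t>0$. Pickands (1969) found that
\begin{equation}\label{pick}
\PP\Big(\max_{0\le s\le L}X(s)>u\Big)=L\mathcal H_\alpha u^{2/\alpha}\,\PP(X(0)>u)(1+o(1)),\qquad u\to\infty .
\end{equation}
Together with Berman's condition $r(t)\ln t\to0$, this gives a Gumbel limit for the maximum over a long interval, see Leadbetter et al.\ (1983). The logarithmic rate matters: slower decay produces other limits, see Mittal and Ylvisaker (1975) and Li and Muirhead (2026).

The same scheme describes the largest increments of a process. For the Shepp statistic
\[\max_{0\le s\le S}\ \max_{0\le t\le T}\,(X(s+t)-X(s)),\]
Gumbel laws are due to Zholud (2008) for Brownian motion and to Hashorva and Tan (2013) for fractional Brownian motion (fBm). Tan (2015) obtained them for a class of processes with stationary increments, combining the tail asymptotics of D\k{e}bicki et al.\ (2016) with a Berman-type condition. See also Tan and Zheng (2019).

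Much less is known about the smallest increments. Cs\"org\H{o} and R\'ev\'esz (1979) proved for Brownian motion $B$ that almost surely
\begin{equation}\label{CR}
\min_{0\le s\le1}\ \max_{0\le t\le h}|B(s+t)-B(s)|\sim\Big(\frac{\pi^2h}{8\ln(1/h)}\Big)^{1/2},\qquad h\to0 .
\end{equation}
This is their modulus of non-differentiability. Cs\'aki and F\"oldes (1984) studied the related narrowest tube of $B$. Wang and Xiao (2019) and Wang, Su and Xiao (2020) proved first-order laws of the type (\ref{CR}) for fBm and for Gaussian fields with stationary increments. To our knowledge the fluctuations have not been determined for fBm with any $H\ne1/2$, nor for fields. The closest distributional results that we know concern other statistics. Albin (1996) studied low minima of the norm of a Hilbert-valued Gaussian process. Feng and Muirhead (2026) proved a Poisson approximation for the largest gaps between zeros, under polynomial decay of correlations.

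In this paper we find the limit law of the smallest increments, in any dimension, for fields whose spectral measure has a regular power-law tail (Assumptions A1 and A2). Dependence plays a different role than it does for the largest increments. Within this class the limit is Gumbel exactly when the increments are ergodic, however slowly their correlations decay. Otherwise it is a Gumbel law with an explicit random shift. For the smallest range in dimension one we also prove, under the further Assumption A3, the analogue of (\ref{pick}).

The rare event is now a union of small ball events, each of which constrains a growing number of Gaussian variables. Conditioning on one variable, as in the proof of (\ref{pick}), is therefore of no use. Instead we dilate a large finite-dimensional part of the field. Log-concavity shows that the Jacobian is nearly constant on each small ball, with an exceptional set so small that the same holds on the union. This gives the exponential behavior behind the Gumbel law without any exact small ball asymptotics. A second argument shows that the long-range part of the field multiplies the probability of the union by a bounded stationary weight, and the ergodic theorem averages this weight.

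Section 2 contains the assumptions and the standard inequalities that we use. The main results are in Section 3 and their applications in Section 4. Section 5 is devoted to the proofs, and two auxiliary lemmas are proved in Section 6.

\section{Preliminaries}

Let $\{X(t),t\in\R^d\}$ be a centered Gaussian field with continuous paths and stationary increments. Then
\[\E(X(s+t)-X(s))^2=\langle t,Qt\rangle+\int|e^{i\langle t,\lambda\rangle}-1|^2\mu(d\lambda),\]
where $Q$ is a non-negative definite matrix and the spectral measure $\mu$ is a symmetric measure on $\R^d\setminus\{0\}$ that integrates $\min(1,|\lambda|^2)$. Stationary fields are included. It is classical that the increments are ergodic if and only if $Q=0$ and $\mu$ has no atoms, and that they are then weakly mixing (the criterion goes back to Maruyama (1949)).

{\bf Assumption A1:} $\mu(d\lambda)=f(\lambda)1_{\{|\lambda|>\lambda_0\}}d\lambda+\nu(d\lambda)$, where $\lambda_0>0$, $\nu\ge0$, and $f$ is even, positive and $C^1$ on $\{|\lambda|>\lambda_0\}$. For some $H>0$ and some positive continuous function $\omega$ on the unit sphere,
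\[f(\lambda)=\omega(\lambda/|\lambda|)\,|\lambda|^{-d-2H}(1+o(1)),\qquad|\nabla f(\lambda)|=O(|\lambda|^{-d-2H-1}),\qquad|\lambda|\to\infty .\]

{\bf Assumption A2:} $\int_{|\lambda|>1}|\lambda|^{d+2H+2\eta}\,\nu(d\lambda)<\infty$ for some $\eta\in(0,1]$.

These assumptions do not restrict $Q$, or $\mu$ on any bounded set. So they say nothing about the decay of correlations. The next one is used only for the Pickands-type formula.

{\bf Assumption A3:} $d=1$ and $\lambda f'(\lambda)/f(\lambda)\to-1-2H$ as $\lambda\to\infty$.

Fix a compact convex set $K\ni0$ with volume $|K|>0$. Write $\|y\|_D=\sup_D|y|$ and $\osc_Dy=\sup_Dy-\inf_Dy$. Throughout, $N$ is one of the two seminorms
\[N_1(y)=\max_{t\in K}|y(t)-y(0)|,\qquad N_2(y)=\tfrac12\osc_Ky .\]
Note that $N_2\le N_1\le2\|\cdot\|_K$. We put
\[\xi_y(s)=N(y(s+\cdot)),\qquad m_S=\min_{s\in[0,S]^d}\xi_X(s).\]

To describe the limit, write $X=X_0+X_1$ in law, with independent Gaussian fields with stationary increments. Here $X_0$ has $Q=0$ and spectral measure $f1_{\{|\lambda|>\lambda_0\}}d\lambda+\nu_0$, where $\nu_0$ is any symmetric measure without atoms such that $0\le\nu_0\le\nu$. The squared Cameron--Martin norm for the increments of $X_0$ on $K$ is
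\begin{equation}\label{I0}
I_0(y)=\sup_\phi\Big\{2\int y\,d\phi-\Var\int X_0\,d\phi\Big\},
\end{equation}
where $\phi$ runs over the finite signed measures on $K$ with total mass zero. Define
\begin{equation}\label{Lam}
\Lambda=\frac1{\E e^{-I_0(X_1)/2}}\ \lim_{S\to\infty}\frac1{S^d}\int_{[0,S]^d}e^{-I_0(X_1(s+\cdot))/2}\,ds .
\end{equation}
The limit exists in $L^1$ by the ergodic theorem. We shall see that $I_0(X_1)<\infty$ a.s.\ and that the law of $\Lambda$ does not depend on $\nu_0$. Thus $\Lambda$ is positive and bounded, with mean one.

We use the following known results. In (G1) and (G2), $V$ is a centered Gaussian element of a separable Banach space and $\mathcal C,\mathcal C'$ are closed symmetric convex sets. General references are Bogachev (1998) and Ledoux (2001).

{\bf (G1)} (Anderson's inequality.) $\PP(V+y\in\mathcal C)\le\PP(V\in\mathcal C)$ for all $y$. In particular, enlarging a spectral measure decreases the probability of $\mathcal C$.

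{\bf (G2)} (Royen (2014).) $\PP(V\in\mathcal C\cap\mathcal C')\ge\PP(V\in\mathcal C)\PP(V\in\mathcal C')$. Hence conditioning on $V\in\mathcal C$ makes every continuous seminorm of $V$ stochastically smaller.

{\bf (G3)} Gaussian measures are log-concave. If $\zeta$ has a log-concave density with respect to the standard Gaussian measure on $\R^k$, then $\PP\big(\big||\zeta|-\E|\zeta|\big|>t\big)\le2e^{-t^2/2}$.

{\bf (G4)} Let $V$ be a continuous centered Gaussian field on a fixed bounded Euclidean set, with $\E(V(t)-V(t'))^2\le C|t-t'|^\gamma$ and $\E V(t)^2\le\sigma^2$. Dudley's bound gives $\E\sup|V|=O(\sigma\sqrt{\ln(1/\sigma)})$. So by Borell's inequality, $\PP(\sup|V|>\sigma^{5/6})\le\exp(-\sigma^{-1/4})$ for small $\sigma$.

{\bf (G5)} (Arratia et al.\ (1989), Theorem 1.) Consider finitely many events $E_i$, each independent of the family $\{E_j,\ j\notin\mathcal N_i\}$, where $i\in\mathcal N_i$. Then
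\[\Big|\PP\Big(\bigcap_iE_i^c\Big)-e^{-\sum_i\PP(E_i)}\Big|\le\sum_i\sum_{j\in\mathcal N_i}\PP(E_i)\PP(E_j)+\sum_i\sum_{j\in\mathcal N_i\setminus\{i\}}\PP(E_i\cap E_j).\]

\section{Main Results}

\begin{theo}\label{T1}
Suppose that {\bf A1} and {\bf A2} hold, and let $N=N_1$ or $N=N_2$. There is a constant $\kappa=\kappa(d,H,\omega)\in(0,\infty)$ such that
\begin{equation}\label{first}
\ln\PP(m_1\le\e)\sim\ln\PP(\xi_X(0)\le\e)\sim-\kappa|K|\e^{-d/H},\qquad\e\to0 .
\end{equation}
Put
\[b_S=\inf\{\e>0:\PP(m_1\le\e)\ge S^{-d}\},\qquad a_S=\frac{d^2\ln S}{Hb_S}.\]
Then $b_S\sim(\kappa|K|/(d\ln S))^{H/d}$ and
\begin{equation}\label{limit}
\lim_{S\to\infty}\sup_{z\in\R}\Big|\PP\big(a_S(b_S-m_S)\le z\big)-\E\exp(-\Lambda e^{-z})\Big|=0 .
\end{equation}
If the increments of $X$ are ergodic, then $\Lambda=1$ and the limit is the Gumbel law $\exp(-e^{-z})$. If they are not, then $\Lambda$ is non-degenerate and no choice of $a_S>0$ and $b_S$ gives a Gumbel limit.
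\end{theo}

The second result is the analogue of (\ref{pick}) for the smallest range. The small ball constant $\kappa$ takes the place of the Pickands constant.

\begin{theo}\label{T2}
Let $d=1$, $K=[0,T]$ and $N=N_2$, and suppose that {\bf A1--A3} hold. For every $L>0$,
\[\PP(m_L\le\e)=L\,\kappa\,\e^{-1/H}\,\PP\big(\osc_{[0,T]}X\le2\e\big)(1+o(1)),\qquad\e\to0 .\]
Consequently (\ref{limit}) holds for any $b_S\to0$ such that $S\kappa b_S^{-1/H}\PP(\osc_{[0,T]}X\le2b_S)\to1$.
\end{theo}

{\bf Remark 3.1:} Raising a standard Gaussian process by $c$ multiplies the probability of exceeding a high level $u$ by roughly $e^{cu}$. This sensitivity is the origin of Berman's logarithm. Adding a smooth function $y$ to $X_0$ multiplies the probability of a flat window by roughly $e^{-I_0(y)/2}$, whatever the level. This is why Theorem \ref{T1} needs no rate.

{\bf Remark 3.2:} In general we identify $b_S$ in closed form only to first order. Theorem \ref{T2} reduces it to the small ball probability of a single window, and Proposition \ref{P3} is fully explicit. We do not prove a Pickands-type formula for $N_1$ or for $d\ge2$.

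\section{Applications}

In this section $G$ is a standard Gumbel variable, independent of everything else.

\subsection{Stationary case}

\begin{pro}\label{P1}
Let $X$ be a continuous centered stationary Gaussian field on $\R^d$ whose covariance $r(t)$ is a completely monotone function of $|t|^2$. Suppose that $r(t)=1-c|t|^\alpha(1+o(1))$ at zero, with $c>0$ and $\alpha\in(0,2)$. Then {\bf A1} and {\bf A2} hold with $H=\alpha/2$, as does {\bf A3} if $d=1$, and $a_S(b_S-m_S)\to G$ in distribution.
\end{pro}

{\bf Example 4.1:} This covers $r(t)=e^{-|t|^\alpha}$ and the generalized Cauchy covariance $(1+|t|^\alpha)^{-\gamma}$, $\gamma>0$. It also covers the slowly decaying covariance $(1+\ln(1+|t|^\alpha))^{-\gamma}$.

\subsection{Non-stationary case}

Fractional Brownian motion $B_H$ on $\R^d$, with $\E(B_H(t)-B_H(s))^2=|t-s|^{2H}$, has $Q=0$ and spectral density $c|\lambda|^{-d-2H}$. By self-similarity, the variable $\ell(h)$ below has the law of $h^Hm_{1/h}$. So Theorem \ref{T1} gives the fluctuations of the modulus of non-differentiability.

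\begin{pro}\label{P2}
Let $d\ge1$ and $H\in(0,1)$, and let $b_S$ be the centering for $X=B_H$ and $N=N_1$. Put
\[\ell(h)=\min_{s\in[0,1]^d}\ \max_{t\in hK}|B_H(s+t)-B_H(s)|.\]
Then, in distribution,
\[\frac{d^2\ln(1/h)}H\Big(1-\frac{\ell(h)}{h^Hb_{1/h}}\Big)\to G,\qquad h\to0 .\]
\end{pro}

{\bf Example 4.2:} A finite linear combination, with non-zero coefficients, of independent fBms with indices $H_i$ satisfies {\bf A1} and {\bf A2} with $H=\min_iH_i$. Its smallest increments obey the Gumbel law.

{\bf Example 4.3:} Let $X(t)=\int_0^t\zeta(u)du$, where $\zeta$ is as in Proposition \ref{P1} with $d=1$. Then $Q=r(\infty)$, and the spectral density is that of $\zeta$ divided by $\lambda^2$. So {\bf A1--A3} hold with $H=1+\alpha/2$. The Gumbel law holds if and only if $r(t)\to0$, even when $r(t)\ln t\to\infty$.

For Brownian motion with a stationary drift, all constants are explicit.

\begin{pro}\label{P3}
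Let $X(t)=B(t)+\int_0^t\zeta(u)du$, where $\zeta$ is a continuous centered stationary Gaussian process independent of $B$, and $\E(\zeta(t)-\zeta(0))^2=O(|t|^\gamma)$ for some $\gamma>0$. Let $R_S=\min_{0\le s\le S}\osc_{[s,s+T]}X$. Then, in distribution,
\[\frac{\pi^2T}{2R_S^2}-\ln\frac{16S\ln^2S}{\pi^2T}\ \to\ G+\ln\lim_{L\to\infty}\frac1L\int_0^L\exp\Big(-\frac12\int_s^{s+T}\zeta(u)^2du\Big)ds .\]
\end{pro}

For ergodic $\zeta$ the last term is the constant $\ln\E\exp(-\frac12\int_0^T\zeta^2)$. For a random constant $\zeta$ the limit is $G-T\zeta^2/2$.

For perturbations of Brownian motion, {\bf A2} asks for a moment of order greater than $2$. This threshold cannot be lowered.

\begin{pro}\label{P4}
Let $K=[0,T]$. There is a continuous centered stationary Gaussian process $V$, independent of $B$, with the following properties. Its spectral measure is absolutely continuous and has finite moments of all orders in $[0,2)$. For $X=B+V$, no choice of $a_S>0$ and $b_S$ gives a Gumbel limit for $a_S(b_S-m_S)$.
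\end{pro}

\section{Proofs}

Put $\beta=d/H$ and $q=H+d/2$. We write $\|\cdot\|_{(u)}$ for the norm of the $L^2$ Sobolev space of order $u$ on $\R^d$. The positive constants $c,C$ may change from line to line.

Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to $0$ for $|\lambda|\le\lambda_0+1$ and to $1$ for $|\lambda|\ge\lambda_0+2$. Let $g=\chi^2f$. By {\bf A1},
\begin{equation}\label{g}
g(\lambda)+|\lambda||\nabla g(\lambda)|\le C(1+|\lambda|^2)^{-q}.
\end{equation}
Since only increments matter, we may assume that
\[X=U+Y,\]
where $U$ is stationary with covariance $\int e^{i\langle t,\lambda\rangle}g(\lambda)d\lambda$ and $Y$ is an independent Gaussian field with stationary increments. For a signed measure $\phi$ let $U(\phi)=\int U\,d\phi$, so that $\Var U(\phi)=\int|\hat\phi|^2g$. On bounded sets, $X$ and $U$ satisfy the H\"older condition of (G4) with $\gamma=\min(H,1)$.

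Let $K'=K+[0,1]^d$. Fix $\chi_0\in C_c^\infty$ equal to $1$ on a neighborhood of $K'$, and put
\[\|y\|_*=\|\chi_0\,(y-y(0))\|_{(q+\eta)} .\]
The function $e^{i\langle\cdot,\lambda\rangle}$ has $*$-norm $O(|\lambda|)$ for $|\lambda|\le1$ and $O(|\lambda|^{q+\eta})$ for $|\lambda|>1$. So $\E\|Y\|_*^2<\infty$ by {\bf A2}, and $\|Y\|_*$ has Gaussian tails by Fernique's theorem.

Limits are now taken as $\e\to0$. We write $O(\e^\infty)$ for a quantity that is $O(\e^k)$ for every $k$. We consider the levels
\[\e_x=\e(1+x\e^\beta),\]
and all estimates are uniform for $x$ in bounded sets. Let
\[p=p(\e)=\PP(\xi_U(0)\le\e),\qquad\theta=\beta\kappa|K|.\]
By Lemma \ref{L62}, $\ln p\sim-\kappa|K|\e^{-\beta}$. By (G3), $\ln p$ is concave, so this relation may be differentiated (using one-sided derivatives). Thus
\begin{equation}\label{ratio}
(\ln p)'(\e)\sim\theta\e^{-\beta-1},\qquad p(\e_x)\sim e^{\theta x}p .
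\end{equation}
Note also that $\exp(-\e^{-2\beta})=O(\e^\infty)p$.

We use blocks of side $\delta$ and a grid of mesh $\Delta$, where
\[n=\lceil\e^{-1/(4q+4)}\rceil,\qquad\delta=1/n,\qquad\Delta=n^{-l}\]
and $l\ge2$ is a large fixed integer. Apply (G4) to $X(t+\Delta v)-X(t)$, $t\in K'$, $v\in[-1,1]^d$. If $l$ is large enough, then $\Delta=o(\e^\beta)$ and
\begin{equation}\label{grid}
\PP\Big(\min_{s\in[0,1)^d\cap\Delta\Z^d}\xi_X(s)>m_1+2\e^{\beta+2}\Big)\le\exp(-\e^{-2\beta}).
\end{equation}
An error of $2\e^{\beta+2}$ in the level changes $x$ by only $2\e$.

For $i\in\Z^d$ let $D_i=\delta(i+[0,1)^d)$ and $\Gamma_i=D_i\cap\Delta\Z^d$. For non-empty $\Gamma\subset\Gamma_0$ put
\[A_s(x)=\{\xi_U(s)\le\e_x\},\qquad P_\Gamma(x)=\PP\Big(\bigcup_{s\in\Gamma}A_s(x)\Big),\qquad p^*=P_{\Gamma_0}(0).\]
The set $\Gamma_0$ has at most $\e^{-C}$ points, so $p\le p^*\le\e^{-C}p$.

The first lemma extends (\ref{ratio}) from one small ball to a union of small balls, which is no longer convex.

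\begin{lem}\label{L1}
Uniformly in $\Gamma$, we have $P_\Gamma(x)=e^{\theta x}P_\Gamma(0)(1+o(1))$.
\end{lem}

{\bf Proof:} Let $u=\e^{3/(2H)}$. Consider the linear span of the values of $U$ at the points of $u\Z^d$ within distance $1$ of $K'$. Let $\zeta=(\zeta_1,\dots,\zeta_k)$ be an orthonormal basis of it. Then $k\le C\e^{-3\beta/2}$ and
\[U=\sum_{j\le k}\zeta_je_j+U^\perp,\]
with deterministic continuous $e_j$ and with $U^\perp$ independent of $\zeta$.

Fix an integer $m>H$. The error of tensor Lagrange interpolation of degree $m$ at $t\in K'$, from neighboring lattice points, is $U(\phi_t)$ for a signed measure $\phi_t$. This measure has bounded total variation, is supported within distance $Cu$ of $t$, and annihilates polynomials of degree at most $m$. Hence $|\hat\phi_t(\lambda)|\le C\min(1,|u\lambda|)^{m+1}$ and
\[\Var U^\perp(t)\le\Var U(\phi_t)\le Cu^{2H}=C\e^3 .\]
The increments of $U^\perp$ have smaller variance than those of $U$. So (G4) gives $\PP(\|U^\perp\|_{K'}>C\e^{5/4})=O(\e^\infty)$.

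Fix $x$ and $s\in\Gamma_0$. Given $A_s(x)$, the vector $\zeta$ has a log-concave density with respect to the Gaussian measure. By (G2), $v_s:=\E(|\zeta|\mid A_s(x))\le\sqrt k$. Let $A_s'$ be the part of $A_s(x)$ on which
\[\|U^\perp\|_{K'}\le C\e^{5/4}\qquad\text{and}\qquad\big||\zeta|-v_s\big|\le\e^{-\beta/8}.\]
By (G2) and (G3), $\PP(A_s(x)\setminus A_s')=O(\e^\infty)p(\e_x)$. Summing over $s\in\Gamma$ gives
\[\PP\Big(\bigcup_{s\in\Gamma}A_s'\Big)=(1-o(1))P_\Gamma(x).\]

For bounded $z$ let $h=z\e^\beta$, and consider the map $\mathcal D(\zeta,U^\perp)=((1+h)\zeta,U^\perp)$. It replaces $U$ by $(1+h)U-hU^\perp$. So it maps $A_s'$ into $A_s(x+z+\iota)$, where $\iota=C(\e^\beta+\e^{1/4})$. For every event $A$,
\[\PP(\mathcal DA)=\E(J;A),\qquad J=(1+h)^k\exp\big(-(h+h^2/2)|\zeta|^2\big).\]
On $A_s'$ we have $\big||\zeta|^2-v_s^2\big|\le C\e^{-7\beta/8}$ and $h^2(k+|\zeta|^2)\le C\e^{\beta/2}$. Therefore $\ln J=z\theta_s+o(1)$ on $A_s'$, where $\theta_s=\e^\beta(k-v_s^2)$ does not depend on $z$. It follows that
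\begin{equation}\label{dil}
P_\Gamma(x+z+\iota)\ge(1-o(1))\,P_\Gamma(x)\min_{s\in\Gamma}e^{z\theta_s}.
\end{equation}

First take $\Gamma=\{s\}$ and $z=\pm1$. Comparison with (\ref{ratio}) shows that $\theta_s\to\theta$, uniformly in $s$ and $x$. For general $\Gamma$, (\ref{dil}) now gives $P_\Gamma(x')\ge(1-o(1))e^{\theta(x'-x)}P_\Gamma(x)$ for all bounded $x,x'$. Interchanging $x$ and $x'$ gives the opposite bound. $\Box$

Define $I(y)$ by (\ref{I0}) with $U$ in place of $X_0$. By Lemma \ref{L61}, $I(y)\le C\|y\|_*^2$. For a single ball and a fixed shift, the next lemma is the classical limit of Borell (1977). To treat unions we need a rate, which we obtain by comparing a variational problem on nearby domains, in the spirit of Savar\'e (1998).

\begin{lem}\label{L2}
Uniformly in $\Gamma$, in $s_0\in D_0$ and in $y$ with $\|y\|_*\le\delta^{-\eta/4}$,
\[\PP\Big(\min_{s\in\Gamma}\xi_{U+y}(s)\le\e_x\Big)=e^{-I(y(s_0+\cdot))/2}P_\Gamma(x)(1+o(1)).\]
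\end{lem}

{\bf Proof:} Fix an interior point $t_0$ of $K$ and put $K_j=t_0+(1+jC_1\delta)(K-t_0)$. If $C_1$ is large, then $K_{-1}\subset K+s\subset K_1$ for all $s\in D_0$, and the $\delta$-neighborhood of $K_{-2}$ lies in $K_{-1}$.

All measures in this proof have total mass zero. By Lemma \ref{L61}, $|\int y\,d\phi|\le C\|y\|_*(\Var U(\phi))^{1/2}$ for $\phi$ on $K_1$. So there is a variable $Z$ in the closed span of the increments of $U$ on $K_1$ such that
\[\E\,ZU(\phi)=\int y\,d\phi\quad\text{for all such }\phi,\qquad\E Z^2\le C\delta^{-\eta/2}.\]
By the Cameron--Martin formula, the probability in the lemma equals
\begin{equation}\label{CM}
e^{-\E Z^2/2}\,\E(e^Z;A),\qquad A=\bigcup_{s\in\Gamma}A_s(x).
\end{equation}

We approximate $Z$ by an integral of $U$ over $K_{-1}$. Choose $\phi$ on $K_1$ with $\E(Z-U(\phi))^2\le\delta$. Then $\|\phi\|_{(-q)}\le C\delta^{-\eta/4}$ by Lemma \ref{L61}. Let $\mathcal T$ be the homothety with center $t_0$ that maps $K_1$ onto $K_{-2}$; its ratio is $a=1-O(\delta)$. Let $\rho$ be a smooth even probability density on the unit ball, and let $\rho_\delta=\delta^{-d}\rho(\cdot/\delta)$. The function $\psi=(\mathcal T_*\phi)*\rho_\delta$ has integral zero and is supported in $K_{-1}$. It has three further properties.

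First, $|\hat\psi(\lambda)|=|\hat\phi(a\lambda)\hat\rho(\delta\lambda)|$, so
\[\|\psi\|_{L^1}\le C\|\psi\|_{L^2}\le C\delta^{-q}\|\phi\|_{(-q)}\le C\delta^{-q-1}.\]
Second, by (\ref{g}),
\[\Var U(\psi)\le\int|\hat\phi(\lambda)|^2a^{-d}g(\lambda/a)\,d\lambda\le\Var U(\phi)+C\delta\|\phi\|_{(-q)}^2 .\]
Third, the operator $w\mapsto\chi_0\,((w*\rho_\delta)\circ\mathcal T-w)$ has norm $O(1)$ on the Sobolev space of order $q$, and norm $O(\delta)$ from order $q+1$ to order $q$. By interpolation it has norm $O(\delta^\eta)$ from order $q+\eta$ to order $q$. Taking $w=\chi_0(y-y(0))$ gives
\[\Big|\int y\psi\,dt-\int y\,d\phi\Big|\le C\delta^\eta\|y\|_*\|\phi\|_{(-q)}\le C\delta^{\eta/2}.\]

Put $R=Z-U(\psi)$. The second and third properties give
\[\E R^2=\E Z^2-2\int y\psi\,dt+\Var U(\psi)\le\E(Z-U(\phi))^2+C\delta^{\eta/2}\le C\delta^{\eta/2}.\]
The number $I(y(s_0+\cdot))$ is the variance of the projection of $Z$ on the closed span of the increments on $K+s_0$. This span contains $U(\psi)$. Hence
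\[0\le\E Z^2-I(y(s_0+\cdot))\le\E R^2=o(1).\]

In view of (\ref{CM}), it remains to show that $\E(e^Z\mid A)\to1$. On $A$ we have $\osc_{K_{-1}}U\le2\e_x$, so the first property gives $|U(\psi)|\le C\e\delta^{-q-1}=o(1)$. With $t=\delta^{\eta/8}$, (G2) gives
\[\E(e^{|R|};A)\le e^t\,\PP(A)+\sum_{s\in\Gamma}\PP(A_s(x))\,\E(e^{|R|};|R|>t)=(1+o(1))\PP(A),\]
because the last expectation is $O(\e^\infty)$. Since $|e^R-1|\le e^{|R|}-1$, the claim follows. $\Box$

\begin{lem}\label{L3}
Uniformly in continuous $y$ and in $s,s'$ with $|s-s'|\ge\delta^2$,
\[\PP\big(\xi_{U+y}(s)\le\e_x,\ \xi_{U+y}(s')\le\e_x\big)=O(\e^\infty)p .\]
\end{lem}

{\bf Proof:} Contract $K+s'$ by the factor $c\delta^2$ towards one of its farthest points in the direction $s'-s$. This shows that $K+s'$ contains a ball of radius $c\delta^2$ at distance at least $\delta^2/2$ from $K+s$. Given $k$, choose $t_0,\dots,t_k$ in this ball at mutual distances at least $c_k\delta^2$.

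The second event forces $|(U+y)(t_j)-(U+y)(t_0)|\le2\e_x$ for $1\le j\le k$. Condition on $U$ on $(K+s)\cup\{t_0,\dots,t_{j-1}\}$. By Lemma \ref{L61}, the $j$th inequality then has probability at most $C_k\e\delta^{-2H}\le C_k\e^{1/2}$. The first event has probability at most $p(\e_x)$ by (G1). So the joint probability is $O(\e^{k/2})p$ for every $k$. $\Box$

Now put
\[E_i(x)=\Big\{\min_{s\in\Gamma_i}\xi_X(s)\le\e_x\Big\},\qquad W(s)=e^{-I(Y(s+\cdot))/2},\qquad\overline W=\E W(0).\]
The field $W$ is stationary with values in $(0,1]$.

\begin{lem}\label{L4}
We have $\PP(\xi_X(0)\le\e)\sim\overline Wp$ and $\PP(E_0(x)\mid Y)\le\e^{-C}p$. Moreover,
\begin{equation}\label{one}
\E\Big|\PP(E_0(x)\mid Y)-e^{\theta x}p^*n^d\int_{D_0}W(s)ds\Big|=o(p^*),
\end{equation}
and for every fixed $M$,
\begin{equation}\label{two}
\sum_{0<|i|\le\e^{-M}}\PP(E_0(x)\cap E_i(x))=o(p^*).
\end{equation}
\end{lem}

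{\bf Proof:} The bound $\e^{-C}p$ follows from (G1) and a union bound. The event $\|Y\|_*>\delta^{-\eta/4}$ has probability $O(\e^\infty)$, so it contributes only $o(p)$ to the probabilities considered. On its complement Lemmas \ref{L1} and \ref{L2} apply. Taking $\Gamma=\{0\}$ gives the first assertion. Taking $\Gamma=\Gamma_0$ and averaging over $s_0\in D_0$ gives (\ref{one}). In the same way, for every $\Gamma$,
\begin{equation}\label{sub}
\PP\Big(\min_{s\in\Gamma}\xi_X(s)\le\e_x\Big)\le2P_\Gamma(x)+o(p).
\end{equation}

By Lemma \ref{L3}, the blocks not adjacent to $D_0$ contribute $o(p)$ to (\ref{two}). For the $3^d-1$ adjacent blocks, divide $D_0$ into $n^d$ cubes of side $\delta^2$. Let $p'$ be the common value of $P_\Gamma(x)$ when $\Gamma$ is the set of grid points in one of them. Only $O(n^{d-1})$ of these cubes touch the boundary of $D_0$, and the others are at distance at least $\delta^2$ from $D_i$. By (\ref{sub}) and Lemma \ref{L3},
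\[\PP(E_0(x)\cap E_i(x))\le Cn^{d-1}p'+o(p).\]
On the other hand, at least $(n/2)^d$ of the cubes are at mutual distances at least $\delta^2$. Bonferroni's inequality and Lemmas \ref{L3} and \ref{L1} give
\[(n/2)^dp'\le P_{\Gamma_0}(x)+o(p)=O(p^*).\]
So $n^{d-1}p'=o(p^*)$. $\Box$

\medskip
{\bf Proof of Theorem \ref{T1}:}

\underline{Step 1: a fixed cube.} Approximate $[0,L]^d$ from inside and outside by unions of blocks. Lemma \ref{L4}, Bonferroni's inequality and (\ref{grid}), which holds equally for any cube of bounded side made of blocks, give
\begin{equation}\label{local}
\PP(m_L\le\e_x)\sim L^de^{\theta x}\,\overline W\,n^dp^*.
\end{equation}
Together with Lemma \ref{L4} this proves (\ref{first}). It also shows that $F(\e)=\PP(m_1\le\e)$ satisfies
\begin{equation}\label{Fratio}
F(\e_x)\sim e^{\theta x}F(\e).
\end{equation}
From now on let $\e=b_S$, which tends to $0$. Since $F(\e_x)<S^{-d}\le F(\e)$ for $x<0$, we get $S^dF(b_S)\to1$. Therefore
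\begin{equation}\label{norm}
(nS)^dp^*\to1/\overline W,\qquad d\ln S\sim\kappa|K|\e^{-\beta},\qquad a_S\sim\theta\e^{-\beta-1}.
\end{equation}

\underline{Step 2: finite range.} The field $U$ is a moving average of white noise, and its kernel $\varphi$ is a multiple of the Fourier transform of $\sqrt g$. By {\bf A1}, $\sqrt g$ and its gradient are square integrable. Hence $\int|t|^2\varphi(t)^2dt<\infty$. Let $\widetilde U$ be the moving average of the same noise with kernel $\varphi(t)\min(1,(R+1-|t|)_+)$. Then $\Var(U-\widetilde U)(t)\le CR^{-2}$. The cut-off is $1$-Lipschitz, so $U-\widetilde U$ satisfies the H\"older condition of (G4) uniformly in $R$. If $R$ is a large fixed power of $1/\e$, then
\begin{equation}\label{trunc}
\PP\big(\|U-\widetilde U\|_{K'}>\e^{\beta+2}\big)\le\exp(-\e^{-2\beta}).
\end{equation}

Define $\widetilde E_i(x)$ like $E_i(x)$, with $\widetilde U+Y$ in place of $X$. Outside an event that is independent of $Y$ and has probability $O(\e^\infty)p$, we have
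\[E_i(x-2\e)\subset\widetilde E_i(x)\subset E_i(x+2\e).\]
So the estimates of Lemma \ref{L4} hold for $\widetilde E_i(x)$ as well. Given $Y$, the event $\widetilde E_i(x)$ is independent of the family $\{\widetilde E_j(x),\ |j-i|>\e^{-M}\}$ for some fixed $M$.

\underline{Step 3: Poisson approximation.} Let $S'$ be $\lfloor S\rfloor$ or $\lceil S\rceil$. Apply (G5), conditionally on $Y$, to the $(nS')^d$ blocks in $[0,S')^d$. By Lemma \ref{L4} and (\ref{norm}), the expectation of the error bound is at most
\[(nS')^d\big(\e^{-C}p^2+o(p^*)\big)=o(1).\]
By (\ref{one}), stationarity and the ergodic theorem, we have in $L^1$
\[\sum_i\PP(\widetilde E_i(x)\mid Y)\to e^{\theta x}\Lambda',\qquad\Lambda':=\frac1{\overline W}\lim_{S\to\infty}\frac1{S^d}\int_{[0,S]^d}W(s)ds .\]
So the probability that no $\widetilde E_i(x)$ occurs tends to $\E\exp(-\Lambda'e^{\theta x})$.

We have $S^d\exp(-\e^{-2\beta})\to0$. By (\ref{grid}) and (\ref{trunc}), with probability tending to one, $m_{S'}$ is within $4\e^{\beta+2}$ of the minimum of $\xi_{\widetilde U+Y}$ over the grid in $[0,S')^d$. Since $m_S$ is monotone in $S$, we conclude that
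\[\PP(m_S>\e_x)\to\E\exp(-\Lambda'e^{\theta x}).\]
By (\ref{norm}), $a_S(b_S-\e_x)\to-\theta x$. This proves (\ref{limit}) with $\Lambda'$ in place of $\Lambda$. The convergence is uniform because the limit is a continuous distribution function.

\underline{Step 4: identification of $\Lambda'$.} Write $X_0=U+Y_0$ and $Y=Y_0+X_1$, with independent terms. Let $\mathcal H$ be the Hilbert space of functions on $K$, modulo constants, with squared norm $I$. Both $Y_0$ and $X_1$ are Gaussian elements of $\mathcal H$. Let $\Sigma$ be the covariance operator of $Y_0$, which has finite trace. If $h_\phi\in\mathcal H$ represents $y\mapsto\int y\,d\phi$, then $\Var\int X_0\,d\phi=\langle h_\phi,(1+\Sigma)h_\phi\rangle$. The $h_\phi$ are dense, so $I_0(y)=\langle y,(1+\Sigma)^{-1}y\rangle$ for $y\in\mathcal H$. Diagonalizing $\Sigma$ gives
\begin{equation}\label{det}
\E e^{-I(Y_0+y)/2}=\det(1+\Sigma)^{-1/2}\,e^{-I_0(y)/2}.
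\end{equation}
The increments of $Y_0$ are weakly mixing. Hence every shift-invariant function of the increments of $(Y_0,X_1)$ is a function of $X_1$ alone. So $\Lambda'=\E(\Lambda'\mid X_1)$, and (\ref{det}) gives $\Lambda'=\Lambda$. In the ergodic case we may take $X_1=0$, and then $\Lambda=1$.

\underline{Step 5: the non-ergodic case.} If $\mu$ has an atom at $\lambda_1$, then up to a constant
\[Y(t)=Y'(t)+c\big(\zeta_1\cos\langle\lambda_1,t\rangle+\zeta_2\sin\langle\lambda_1,t\rangle\big),\]
where $Y'$ has stationary increments and $\zeta$ is an independent standard normal vector. If $Q\ne0$, we similarly split off a term $\zeta\langle v,t\rangle$ with $v\ne0$. In both cases shifts preserve $|\zeta|$, and $I(Y)^{1/2}\ge c|\zeta|-I(Y')^{1/2}$. Therefore
\[\E(\Lambda\mid|\zeta|>u)=\E(W(0)\mid|\zeta|>u)/\overline W\to0,\qquad u\to\infty .\]
As $\E\Lambda=1$, the variable $\Lambda$ is not constant.

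Suppose that some normalization gave a Gumbel limit. By convergence of types, $\E e^{-t\Lambda}=\exp(-ct^a)$ for some $a,c>0$. Since $\E\Lambda=1$, letting $t\to0$ forces $a=c=1$. Then $\Lambda=1$, a contradiction. $\Box$

\medskip
In the next two lemmas the hypotheses of Theorem \ref{T2} are in force. Put $\tau=\e^{1/H}=\e^\beta$ and $p_t(\e)=\PP(\osc_{[0,t]}U\le2\e)$. Thus $p_T=p$ and $\theta=\kappa T/H$.

\begin{lem}\label{L5}
For every fixed $C$, uniformly in $0<|v|\le C\tau$,
\[\ln p_{T+v}(\e)-\ln p_T(\e)=-\kappa v\tau^{-1}(1+o(1)).\]
In particular, $p_{T+v}(\e_x)\sim e^{\theta x-\kappa v/\tau}p$.
\end{lem}

{\bf Proof:} Let $h=v/T$. The process $U_h=U((1+h)\,\cdot)$ has spectral density $g_h(\lambda)=(1+h)^{-1}g(\lambda/(1+h))$, and $p_{T+v}(\e)=\PP(N(U_h)\le\e)$. Fix $a>0$. By {\bf A3} there is a bounded even function $g_a\ge0$ with compact support such that, for small $h$,
\[|g_h-(1+h)^{2H}g|\le|h|(ag+g_a).\]
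With $c_\pm=1+Hh\pm a|h|$, this gives $g_h\le c_+^2g+|h|g_a$ and $c_-^2g\le g_h+|h|g_a$.

Let $V$ be an independent stationary Gaussian process with spectral density $g_a$. By the Cameron--Martin formula and Jensen's inequality, a shift of squared Cameron--Martin norm $J$ reduces the probability of a symmetric set by at most the factor $e^{-J/2}$. By Lemma \ref{L61}, this squared norm of $V$ on $[0,T]$, relative to $U$ or to $U_h$, has expectation bounded uniformly in $h$. Using (G1), and Jensen's inequality once more, we obtain
\begin{align*}
p_{T+v}(\e)&\ge\PP\big(N(c_+U+|h|^{1/2}V)\le\e\big)\ge e^{-C_a|h|}\,p_T(\e/c_+),\\
p_T(\e/c_-)&\ge\PP\big(N(U_h+|h|^{1/2}V)\le\e\big)\ge e^{-C_a|h|}\,p_{T+v}(\e).
\end{align*}
By (\ref{ratio}), $\ln p_T(\e/c_\pm)-\ln p_T(\e)=-\theta\tau^{-1}(c_\pm-1)(1+o(1))$. Since $\theta Hh=\kappa v$, letting $a\to0$ completes the proof. $\Box$

The next lemma shows that a flat window rarely owes its range to a short initial piece.

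\begin{lem}\label{L6}
If $0<v\le C\tau$, then $\PP\big(\osc_{[v,T]}U<\osc_{[0,T]}U\le2\e\big)=o(p)$.
\end{lem}

{\bf Proof:} Fix $M$. Let $A$ be the part of this event on which $\osc_{[v,T]}U\ge2\e_{-M}$ and $|U(v)|\le M$. By Lemma \ref{L5} and (G2), for small $\e$ the remaining part has probability at most
\[\big(Ce^{-\theta M}+\PP(|U(0)|>M)\big)p,\]
with $C$ independent of $M$. So it suffices to prove that $\PP(A)=o(p)$ for fixed $M$.

Let $\zeta$ be an independent standard normal variable and put
\[\Phi(u)=\PP\big(\|U-\zeta\|_{[v,T]}\le\e_1,\ \|U-\zeta\|_{[0,v]}\le u\big).\]
This function is non-decreasing and log-concave. By (G2), and by Lemma \ref{L62} applied to arbitrarily short fixed intervals,
\[\Phi(\e/2)\ge\Phi(\infty)\,\PP(\|U\|_{[0,v]}\le\e/4)\,\PP(|\zeta|\le\e/4)=\Phi(\infty)e^{-o(1/\tau)}.\]
So the slope of $\ln\Phi$ on $[3\e/4,\infty)$ is $o(1/(\tau\e))$, and
\[\Phi(\e_{M+1})-\Phi(\e_{-M-1})=o(\Phi(\infty)).\]
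Integrating over $\zeta$ first gives
\[\Phi(\infty)\le\int_0^{\e_1}p_{T-v}(u)\,du\le C\tau\e p .\]
The last bound holds because $p_{T-v}$ is log-concave, while $p_{T-v}(\e)/p_{T-v}(\e_1)\to e^{-\theta}$ and $p_{T-v}(\e_1)=O(p)$ by Lemma \ref{L5}.

Let $c_U$ be the midpoint of the range of $U$ on $[v,T]$. On $A$ we have
\[\|U-c_U\|_{[v,T]}\le\e,\qquad\e_{-M}<\|U-c_U\|_{[0,v]}\le\e_M,\qquad|c_U|\le M+1.\]
Given $U\in A$, the event $|\zeta-c_U|\le\tau\e$ has probability at least $c_M\tau\e$. Hence
\[c_M\tau\e\,\PP(A)\le\Phi(\e_{M+1})-\Phi(\e_{-M-1})=o(\tau\e p).\qquad\Box\]

{\bf Proof of Theorem \ref{T2}:} By (\ref{local}) and the first assertion of Lemma \ref{L4}, we must show that $p^*\sim\kappa\delta p/\tau$. Note that $\delta/\tau\to\infty$. Write $A_s=A_s(0)$ and $O_v=\{\osc_{[0,T+v]}U\le2\e\}$.

Since $O_\Delta\subset A_0\cap A_\Delta$, Lemma \ref{L5} gives the upper bound
\[p^*\le p+\frac\delta\Delta\PP(A_\Delta\setminus A_0)\le p+\frac\delta\Delta\big(p-p_{T+\Delta}(\e)\big)=(1+o(1))\frac{\kappa\delta p}\tau .\]

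For the lower bound fix $z>0$, and let $w\sim z\tau$ be a multiple of $\Delta$. The events
\[A_{iw}\setminus\bigcup_{1\le j\le\delta/w}A_{(i+j)w},\qquad0\le iw<\delta,\]
are disjoint and have equal probabilities. Since $O_{jw}\subset O_w$,
\begin{equation}\label{low}
p^*\ge\frac\delta w\Big(p-p_{T+w}(\e)-\sum_{1\le j\le\delta/w}\PP\big((A_0\cap A_{jw})\setminus O_{jw}\big)\Big).
\end{equation}
Consider the $j$th event in the sum. On it, the maximum and the minimum of $U$ over $[0,T+jw]$ cannot both be attained in $[0,T]$, nor both in $[jw,T+jw]$. So neither is attained in $[jw,T]$, and one is attained in $[0,jw)$. By Lemma \ref{L6}, the $j$th term is $o(p)$ for each fixed $j$.

The terms also decay geometrically in $j$. On $A_{jw}$, the value of $U$ at each point $T+kM\tau\in(T,T+jw]$ is within $2\e$ of $U(T)$. For large fixed $M$, Lemma \ref{L61} shows that each of these constraints has probability at most $1/2$, given $U$ on $[0,T]$ and at the earlier points. Thus $\PP(A_0\cap A_{jw})\le2^{-\lfloor jw/(M\tau)\rfloor}p$.

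So the sum in (\ref{low}) is $o(p)$. Lemma \ref{L5} now gives
\[\liminf_{\e\to0}\frac{\tau p^*}{\delta p}\ge\frac{1-e^{-\kappa z}}z,\]
and we let $z\to0$.

Finally, let $b_S'$ be any centering as in the last assertion. Then $F(b_S')\sim F(b_S)$. By (\ref{Fratio}) and monotonicity, $a_S(b_S'-b_S)\to0$. $\Box$

\medskip
{\bf Proof of Proposition \ref{P1}:} By Bernstein's theorem, $r(t)=\int e^{-v|t|^2}\Pi(dv)$ for a probability measure $\Pi$ on $[0,\infty)$. Karamata's Tauberian theorem gives $\Pi((v,\infty))\sim c\,v^{-\alpha/2}$. Mass at $v=0$ does not affect the increments. So $Q=0$, and with $h(u)=(4\pi u)^{-d/2}e^{-1/(4u)}$ the measure $\mu$ has the density
\[f(\lambda)=|\lambda|^{-d}\int_{(0,\infty)}h(v/|\lambda|^2)\,\Pi(dv)=|\lambda|^{-d}\int_0^\infty h'(u)\,\Pi((u|\lambda|^2,\infty))\,du .\]
Dominated convergence gives $f(\lambda)\sim c|\lambda|^{-d-\alpha}$. The function $f$ is convex in $|\lambda|^2$, so this relation may be differentiated. The assumptions follow, with $\nu$ the restriction of $\mu$ to a ball. Since $\mu$ has no atoms, Theorem \ref{T1} gives the Gumbel limit. $\Box$

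\medskip
{\bf Proof of Proposition \ref{P3}:} The spectral measure of $\zeta$ has a finite moment of some positive order. So {\bf A1--A3} hold, with $H=1/2$ and $f$ the spectral density of $B$. Take $X_0=B$, for which $I_0(y)=\int_0^Ty'(u)^2du$. Put
\[c_\zeta=\E\exp\Big(-\frac12\int_0^T\zeta(u)^2du\Big),\qquad v(\e)=\frac{\pi^2T}{8\e^2}.\]
The distribution of the Brownian range (Feller (1951)) satisfies
\[\PP(\osc_{[0,T]}B\le2\e)\sim2T\e^{-2}e^{-v(\e)}.\]
Thus $\kappa=\pi^2/8$. Apply the first assertion of Lemma \ref{L4} to $X$ and to $B$, with the same $U$. By (\ref{det}), the corresponding probability for $X$ is asymptotically $c_\zeta$ times that for $B$. Theorem \ref{T2} now gives
\[F(\e)\sim\frac{16c_\zeta}{\pi^2T}\,v(\e)^2e^{-v(\e)},\qquad\text{so}\qquad v(b_S)=\ln\frac{16c_\zeta S\ln^2S}{\pi^2T}+o(1).\]
By Theorem \ref{T1},
\[v(m_S)-v(b_S)=a_S(b_S-m_S)+o_{\PP}(1)\to G+\ln\Lambda .\]
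It remains to use $R_S=2m_S$ and (\ref{Lam}). $\Box$

\medskip
{\bf Proof of Proposition \ref{P4}:} Let $\zeta=(\zeta_1,\zeta_2)$ be standard normal, and let $\mathcal L$ be the law of $G-T|\zeta|^2/4$. By the argument at the end of Step 5, $\mathcal L$ is not of Gumbel type.

We construct $V=\sum_jV_j$ with independent stationary terms. The spectral measure of $V_j$ has mass $\lambda_j^{-2}$ and is uniform on $\pm[\lambda_j,\lambda_j+u_j]$, where $\lambda_j\ge2^j$ and $0<u_j\le1$. The spectral measure of $V$ then has the stated properties. Each $V_j$ is the real part of $\lambda_j^{-1}e^{i\lambda_jt}$ times a process with bounded variance and spectrum in $[0,1]$. Hence $\E\|V_j\|_{[0,R]}\le C_R/\lambda_j$, whatever $u_j$ is.

Suppose that $V_1,\dots,V_{j-1}$ have been chosen. Apply Theorem \ref{T1} with
\[X_0=B+V_1+\dots+V_{j-1},\qquad X_1(t)=\lambda^{-1}(\zeta_1\cos\lambda t+\zeta_2\sin\lambda t).\]
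As in Step 4, $I_0(y)=\langle y',(1+\Sigma)^{-1}y'\rangle$ in $L^2[0,T]$, with $\Sigma$ compact. The functions $\cos\lambda t$ and $\sin\lambda t$ tend weakly to zero as $\lambda\to\infty$. So $I_0(X_1(s+\cdot))=\frac T2|\zeta|^2(1+o(1))$, uniformly in $s$ and $\zeta$.

For any large enough $\lambda_j$ we can therefore find $S_j\ge j$, $\alpha_j>0$ and $\gamma_j$ such that the law of $\alpha_j(\gamma_j-m_{S_j})$ is within L\'evy distance $1/j$ of $\mathcal L$. We take $\lambda_j$ so large that also
\[\alpha_iC_{S_i+T}/\lambda_j\le2^{-j}\qquad\text{for all }i<j.\]
As $u_j\to0$, the process $V_j$ converges in law to $X_1$ in $C[0,S_j+T]$. Choose $u_j$ so that the L\'evy distance is at most $2/j$ for $X_0+V_j$.

The later terms change $\alpha_jm_{S_j}$ by at most $2^{1-j}$ in $L^1$. So for $X=B+V$, the law of $\alpha_j(\gamma_j-m_{S_j})$ tends to $\mathcal L$. Convergence of types excludes a Gumbel limit. $\Box$

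\section{Appendix}

We prove the two facts about $U$ that were used above. The second part of the first lemma is a form of strong local nondeterminism, obtained with a test function as in Pitt (1978).

\begin{lem}\label{L61}
Fix $R_0$ and let $D$ be a union of two balls of radius $R_0$. The following bounds hold with $c>0$ independent of the centers. For every finite signed measure $\phi$ on $D$,
\[\Var U(\phi)\ge c\|\phi\|_{(-q)}^2 .\]
For $t\in D$ and $0<u\le1$,
\[\Var\big(U(t)\mid U(t'):\ t'\in D,\ |t'-t|\ge u\big)\ge cu^{2H}.\]
\end{lem}

{\bf Proof:} Let $\Omega=\{|\lambda|\le\lambda_0+2\}$. Outside $\Omega$ we have $g\ge c(1+|\lambda|^2)^{-q}$, so we only need to bound $\int_\Omega|\hat\phi|^2$. We use Nazarov's uncertainty principle in $\R^d$ (Jaming (2007)): if $w\in L^2$ is supported in a set of measure at most $M$, then
\[\int|\hat w|^2\le C(d,M,|\Omega|)\int_{\Omega^c}|\hat w|^2 .\]
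Take $w=\phi*\rho$, where $\rho\in C_c^\infty$ is fixed and $|\hat\rho|\ge1/2$ on $\Omega$. Then
\[\int_\Omega|\hat\phi|^2\le4\int|\hat w|^2\le C\int_{\Omega^c}|\hat\phi|^2|\hat\rho|^2\le C\int|\hat\phi|^2g .\]

For the second bound, let $\phi$ be the unit mass at $t$ minus a finite combination of point masses at admissible points $t'$. Fix a smooth function $w_0$ supported in the open unit ball, with $w_0(0)=1$. The function $w=w_0((\cdot-t)/u)$ satisfies $\|w\|_{(q)}\le Cu^{-H}$. So
\[1=\int w\,d\phi\le Cu^{-H}\|\phi\|_{(-q)},\]
and the first bound completes the proof. $\Box$

For fBm on the line, the existence of the small ball constant is due to Li and Linde (1998) and Shao (2003). Subadditivity through a correlation inequality is used in Shao (2003) and in Feldheim et al.\ (2025). We need the following version.

\begin{lem}\label{L62}
There is $\kappa=\kappa(d,H,\omega)\in(0,\infty)$ such that, for every compact convex $K\ni0$ with $|K|>0$ and for $i=1,2$,
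\[\ln\PP(\|U\|_K\le\e)\sim\ln\PP(N_i(U)\le\e)\sim-\kappa|K|\e^{-\beta}.\]
\end{lem}

{\bf Proof:} For $b>0$ let $V_b$ be the stationary Gaussian field with spectral density $\omega(\lambda/|\lambda|)|\lambda|^{-d-2H}1_{\{|\lambda|>b\}}$. The set function $\Psi_b(D)=-\ln\PP(\|V_b\|_D\le1)$ is finite on bounded sets, monotone and translation invariant. It is subadditive by (G2). Put
\[\kappa_b=\inf_{L>0}L^{-d}\Psi_b([0,L]^d).\]
Covering by cubes gives $\limsup_{L\to\infty}L^{-d}\Psi_b(LD)\le\kappa_b|D|$ for every bounded Jordan set $D$. Apply this to $K$ and to its complement in a cube containing it. Subadditivity then yields $L^{-d}\Psi_b(LK)\to\kappa_b|K|$. By scaling, for every $u>0$,
\begin{equation}\label{scal}
-L^{-d}\ln\PP(\|V_b\|_{LK}\le u)\to u^{-\beta}\kappa_{bu^{1/H}}|K| .
\end{equation}
By (G1), $\kappa_b$ increases to some $\kappa\in[0,\infty]$ as $b\downarrow0$.

Let $\tau=\e^{1/H}$ and $b\le1$. Split $U(\tau\,\cdot)/\e$ into independent parts $U'$ and $U''$, with frequencies $|\lambda|>b$ and $|\lambda|\le b$. The spectral density of $U'$ is $1+o(1)$ times that of $V_b$, uniformly. By (G1) and (\ref{scal}), letting $b\to0$ and $u\downarrow1$,
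\begin{equation}\label{linf}
\liminf_{\e\to0}\ -\e^\beta\ln\PP(\|U\|_K\le\e)\ge\kappa|K| .
\end{equation}

For the opposite bound we show that keeping $U''$ small costs little. Let $V$ be stationary with spectral density $1_{\{|\lambda|\le1\}}$. It equals its Taylor series, and its derivatives $\partial^kV(0)$ have bounded variances. If $|\partial^kV(0)|\le cu\sqrt{k!}$ for all multi-indices $k$, then $\|V\|_{[0,1]^d}\le u$. For standard normal $\zeta$ and any $\gamma>0$ we have $-\ln\PP(|\zeta|\le v)\le C_\gamma v^{-\gamma}$ for all $v>0$. So (G2) gives
\[-\ln\PP(\|V\|_{[0,1]^d}\le u)\le C_\gamma u^{-\gamma}.\]
We take $\gamma=d/(2H+2)$.

Write $U''=\sum_{j\ge0}U_j$, where $U_j$ has the frequencies $b_j/2<|\lambda|\le b_j$ and $b_j=2^{-j}b$. Only terms with $b_j\ge\tau$ occur. The spectral density of $U_j$ is at most that of $Cb_j^{-H}V(b_j\,\cdot)$. Fix $a\in(0,1/2)$, and require $\|U_j\|_{K/\tau}\le ab_j/2$ for each $j$. Then (G1) and (G2) give
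\[-\ln\PP(\|U''\|_{K/\tau}\le a)\le C\sum_j(b_j/\tau)^d\big(ab_j^{H+1}\big)^{-\gamma}\le C_a\,b^{d/2}\,\e^{-\beta}.\]
Combining this with (\ref{scal}) at $u=1-2a$, we get
\[\limsup_{\e\to0}\ -\e^\beta\ln\PP(\|U\|_K\le\e)\le u^{-\beta}\kappa_{bu^{1/H}}|K|+C_ab^{d/2}.\]
The right side is finite, so $\kappa<\infty$ by (\ref{linf}). Letting $b\to0$ and then $a\to0$ shows that the limit exists and equals $\kappa|K|$.

To see that $\kappa>0$, take $c_M\e^{-\beta}$ points of $K$ at mutual distances at least $M\tau$. For large fixed $M$, Lemma \ref{L61} shows that the constraint $|U|\le\e$ at each point has probability at most $1/2$, given the values at the earlier points.

Finally we pass to $N_1$ and $N_2$. By (G2),
\[\PP(N_2(U)\le\e)\ge\PP(N_1(U)\le\e)\ge\PP(\|U\|_K\le(1-a)\e)\,\PP(|U(0)|\le a\e).\]
If $N_2(U)\le\e$ and $|U(0)|\le\e^{-\beta}$, then $\|U-v\|_K\le(1+a)\e$ for some $v\in a\e\Z$ with $|v|\le2\e^{-\beta}$. So by (G1),
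\[\PP(N_2(U)\le\e)\le C_a\e^{-\beta-1}\,\PP(\|U\|_K\le(1+a)\e)+2\exp(-c\e^{-2\beta}).\]
Take logarithms and let $a\to0$. $\Box$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Albin, J.M.P. (1996). Minima of $H$-valued Gaussian processes. \emph{Ann. Probab.} 24.

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17.

Bogachev, V.I. (1998). \emph{Gaussian Measures.} American Mathematical Society.

Borell, C. (1977). A note on Gauss measures which agree on small balls. \emph{Ann. Inst. H. Poincar\'e B} 13.

Cs\'aki, E. and F\"oldes, A. (1984). On the narrowest tube of a Wiener process. In \emph{Limit Theorems in Probability and Statistics}, Colloq. Math. Soc. J\'anos Bolyai 36.

Cs\"org\H{o}, M. and R\'ev\'esz, P. (1979). How small are the increments of a Wiener process? \emph{Stochastic Process. Appl.} 8.

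D\k{e}bicki, K., Hashorva, E. and Ji, L. (2016). Extremes of a class of nonhomogeneous Gaussian random fields. \emph{Ann. Probab.} 44.

Feldheim, N., Feldheim, O. and Mukherjee, S. (2025). Persistence and ball exponents for Gaussian stationary processes. \emph{Comm. Pure Appl. Math.}

Feller, W. (1951). The asymptotic distribution of the range of sums of independent random variables. \emph{Ann. Math. Statist.} 22.

Feng, R. and Muirhead, S. (2026). Poisson approximation of the largest gaps between zeros of a stationary Gaussian process. arXiv:2605.22146.

Hashorva, E. and Tan, Z. (2013). Large deviations of Shepp statistics for fractional Brownian motion. \emph{Statist. Probab. Lett.} 83.

Jaming, P. (2007). Nazarov's uncertainty principles in higher dimension. \emph{J. Approx. Theory} 149.

Leadbetter, M.R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes.} Springer.

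Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon.} American Mathematical Society.

Li, J. and Muirhead, S. (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.

Li, W.V. and Linde, W. (1998). Existence of small ball constants for fractional Brownian motions. \emph{C. R. Acad. Sci. Paris} 326.

Maruyama, G. (1949). The harmonic analysis of stationary stochastic processes. \emph{Mem. Fac. Sci. Kyushu Univ. A} 4.

Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3.

Pickands, J., III (1969). Asymptotic properties of the maximum in a stationary Gaussian process. \emph{Trans. Amer. Math. Soc.} 145.

Pitt, L.D. (1978). Local times for Gaussian vector fields. \emph{Indiana Univ. Math. J.} 27.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48.

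Savar\'e, G. (1998). Regularity results for elliptic equations in Lipschitz domains. \emph{J. Funct. Anal.} 152.

Shao, Q.-M. (2003). A Gaussian correlation inequality and its applications to the existence of small ball constant. \emph{Stochastic Process. Appl.} 107.

Tan, Z. (2015). Limit laws on extremes of non-homogeneous Gaussian random fields. arXiv:1501.04422.

Tan, Z. and Zheng, S. (2019). Extremes of a type of locally stationary Gaussian random fields with applications to Shepp statistics. arXiv:1910.03794.

Wang, W., Su, Z. and Xiao, Y. (2020). The moduli of non-differentiability for Gaussian random fields with stationary increments. \emph{Bernoulli} 26.

Wang, W. and Xiao, Y. (2019). The Cs\"org\H{o}--R\'ev\'esz moduli of non-differentiability of fractional Brownian motion. \emph{Statist. Probab. Lett.} 150.

Zholud, D. (2008). Extremes of Shepp statistics for the Wiener process. \emph{Extremes} 11.

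\endgroup
\end{document}
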